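# Time–Space Lower Bounds for $b$-Matching Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines, up to logarithmic factors, how many weight evaluations are needed to carry out belief propagation for dense bipartite $b$-matching with limited memory and a black-box weight function. On $N$ nodes, any algorithm that reports the estimate of each iteration in turn, and retains $s$ bits between iterations, needs $\Omega(bN^3/s)$ evaluations per iteration in the worst case, for $bN\le s\le 10^{-5}N^2$. The bound allows randomization, free preprocessing and one percent errors. For constant $b$, linear memory therefore forces $\Omega(N^3/\log N)$ time on a run of $\Theta(N)$ iterations. Reordering the work saves little: for constant $b$ and $N\le s\le N^2/\log^5N$, reporting $N$ iterations in any order with $s$ bits takes $\Omega(N^4/(s\log^5N))$ evaluations. For polynomially bounded integer weights, an algorithm with free preprocessing matches both evaluation counts up to logarithmic factors. The bounds concern the iterates of belief propagation and do not apply to solvers that output only the final matching.

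## 1 INTRODUCTION

A perfect $b$-matching of a graph is a subgraph in which every node has degree $b$. On a dense bipartite graph with $N$ nodes, belief propagation finds the heaviest one, when it is unique, using $O(N^2)$ operations per iteration. Huang and Jebara (2011) gave two ways to compute the same iterates more cheaply. For constant $b$, the first lowers the memory to $O(N)$ words by evaluating weights on demand. The second, *sufficient selection*, scans weights and messages in sorted order. It examines about $\sqrt{bN}$ beliefs per node when the two orders are independent and random, which gives $O(N^{2.5})$ time for $O(N)$ iterations.

These two bounds are obtained under different conditions. The space bound caches a constant number of weights per node, while the time bound follows each node's sorted weights to depth $\sqrt{bN}$. This leaves open whether a better use of linear memory could deliver both.

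This article shows that no method that treats the weight function as a black box can guarantee both. We prove three results.

1. An algorithm that performs the iterations one after another with $s$ bits needs $\Omega(bN^3/s)$ weight evaluations per iteration (Theorem 1). Memory and time balance at $\sqrt{bN}$ per node, the cost of sufficient selection.
2. For constant $b$, an algorithm that may report $N$ iterations in any order still needs a time–space product of $\Omega(N^4/\log^5N)$ (Theorem 2). This is nearly quadratic in the number of edges. It covers tiling, checkpointing and interleaving of iterations.
3. For integer weights and after free preprocessing, $O(kbN)$ words suffice to perform every iteration with $5N^2/k$ evaluations (Theorem 3). Both lower bounds are therefore tight up to logarithmic factors in their model.

The lower bounds hold from linear to nearly quadratic memory. Their main difficulty is that belief propagation accepts no queries: once the weights are fixed, so is every message. We construct weights under which the algorithm, started from zero messages, poses hard selection problems to itself and afterwards converges to a unique optimum.

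**Related Work.** The updates are those of Bayati et al. (2005) and Huang and Jebara (2007). Brunsch et al. (2013) and Holldack (2018) proved lower bounds on the number of iterations, whereas we bound their cost. Sufficient selection adapts the method of McAuley and Caetano (2010). Fagin (1999) proved matching square-root bounds for top-$b$ selection from two independent sorted lists, in a model without arbitrary preprocessing.

The closest earlier result is by Chakraborty, Kamma and Larsen (2018), who sharpened work of Larsen and Williams (2017). They showed that multiplying a Boolean matrix by a *freely chosen* vector, with $s$ bits of side information, requires $\Omega(N^3/s)$ probes. They also gave a nearly matching data structure at $s\approx N^{1.5}$. We borrow their idea of hiding entries in blocks of each row. Theorem 1 obtains this tradeoff, with an additional factor $b$, for the messages that belief propagation actually generates. The analogue of Theorem 2 is false for a batch of given vectors, since tiling computes $N$ products with $O(N^{2.5})$ reads and $O(N)$ words. For the related Bellman–Ford recursion, Kociumaka and Polak (2023) proved conditional time lower bounds. Ours are unconditional but depend on memory.

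Our proofs cut a computation into blocks, following Borodin and Cook (1982). Theorem 2 also uses parities of table entries chosen by an expander, as in the hash functions of Siegel (2004). Theorem 3 applies a result on elections due to Jiang et al. (2020), with the improved constant of Charikar et al. (2025).

**Outline.** Section 2 defines the model and shows how to program belief propagation through its weights. Section 3 proves the three theorems. Section 4 discusses their scope.

## 2 CONSTRUCTION DESCRIPTION

This section builds the instances used in both lower bounds. We first fix the updates and the model of computation, then give the weights, and finally analyze the resulting messages.

### 2.1 Dense $b$-Matching with Bounded Memory

The graph is complete bipartite, with $N/2>b$ nodes on each side, symmetric weights $W_{uv}$, and target degree $b$ at every node. Let $\sigma_k$ denote the $k$'th largest element of a multiset. The beliefs are

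$$B^0_{uv}=W_{uv},\qquad B^t_{uv}=W_{uv}-\sigma_b(\{B^{t-1}_{vw}\mid w\ne u\}),\tag{1}$$

where $w$ ranges over the neighbors of $v$. At iteration $t$, node $u$ *selects* the set $A^t_u$ of the $b$ neighbors $v$ with largest $B^{t-1}_{uv}$. Ties favor the larger index. With

$$\alpha^t_u=-\sigma_b(\{B^{t-1}_{uv}\mid v\}),\qquad \beta^t_u=-\sigma_{b+1}(\{B^{t-1}_{uv}\mid v\}),$$

the belief $B^t_{uv}$ equals $W_{uv}+\beta^t_v$ if $u\in A^t_v$, and $W_{uv}+\alpha^t_v$ otherwise. The triple $(\alpha^t,\beta^t,A^t)$ is the state stored by Huang and Jebara (2011). The run *halts* when every node is selected exactly $b$ times.

A *probe* is one evaluation of a weight, and all other computation is free. Algorithms may be nonuniform and have free access to a random string. Their output is write-only. Their $s$ bits of memory initially hold an arbitrary function of $W$ and the random string, so preprocessing is free. We consider two kinds of algorithm.

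- A **sequential** algorithm runs in phases $t=1,2,\dots$. In phase $t$ it knows $t$, makes adaptive probes with unlimited scratch space, and reports $b$ neighbors of every node as its version of $A^t$. It retains $s$ bits for the next phase.
- An **unordered** algorithm runs in steps. In each step it knows the step number, makes one probe, emits any number of output records, and retains $s$ bits.

Sufficient selection with cache size $c$ is sequential and retains $O((b+c)N)$ words. Below, probabilities are over both the instance and the random string, and logarithms are in base 2.

### 2.2 Monotone Networks as $b$-Matching Problems

A *network* consists of Boolean *registers* and *terms*. Each term has one output register and a nonempty set of other registers as inputs. Every register is the output of at least one term. From initial values $x_j(0)$, the network evolves in rounds by

$$x_j(r+1)=\bigvee_{\text{terms with output } j}\ \ \bigwedge_{\text{inputs } j'} x_{j'}(r).$$

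Given a network and a horizon $\tau\ge1$, we build a bipartite graph.

- The left side contains $b$ *bidders* for each term, any number of *readers*, and at least $b+1$ *keepers*.
- The right side contains $b$ *columns* for each register, and enough *homes* to make the sides equal.

Bidders and columns inherit the inputs, outputs and values of their terms and registers. We require that there be a reader, or a register with two terms. Then the non-keepers on the left outnumber the columns, and the homes outnumber the keepers.

Choose one term of each register and call its bidders *principal*. Let $M^*$ join each principal bidder to its $b$ output columns, and join the remaining left nodes to the homes by any $b$-regular bipartite graph. Let $e_v$ be the initial value of the output register of bidder $v$, and put $K=2\tau+8$. The weights are as follows.

| Edge | Weight |
|---|---|
| bidder $v$, output column | $3+e_v$ |
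| bidder $v$, input column | $1+e_v$ |
| reader $i$, column $j$ | any $X_{ij}\in[0,1)$ |
| non-keeper, home, edge in $M^*$ | $4$ |
| keeper, home | $K+1$ in $M^*$, otherwise $K$ |
| all other edges | $0$ |

Informally, each column carries a price, which is its register's value plus a baseline. The baseline rises in every round, so feedback arrives too low to disturb the computation. The keepers make the homes look expensive until the horizon has passed.

### 2.3 Analysis

Put $\lambda_r=3+2r$. For a bidder $v$, let $\xi_v(0)=e_v$, and let $\xi_v(r+1)$ be the conjunction of its inputs at round $r$. Thus $x_j(r)$ is the maximum of $\xi_v(r)$ over the bidders with output $j$, and at least $b$ of them attain it.

**Claim 1.** *Whenever $2r+1\le\tau$, the following hold for every column $j$ and home $h$.*

*(a) $B^{2r}_{jv}=\lambda_r+\xi_v(r)$ for each bidder $v$ with output $j$.*

*(b) $B^{2r}_{jv}\le\lambda_r$ for every other left node $v$.*

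*(c) $B^{2r}_{hv}\ge K-r$ for keepers $v$, and $B^{2r}_{hv}\le\lambda_r+3$ for non-keepers $v$.*

*(d) $B^{2r+1}_{vj}=W_{vj}-\lambda_r-x_j(r)$, unless $v$ is a bidder with output $j$.*

*(e) $B^{2r+1}_{vh}<-\lambda_r-1\le B^{2r+1}_{vj}$ for every non-keeper $v$ on the left.*

*Proof.* For $r=0$, statements (a)–(c) can be read from the table. We show that (a)–(c) at $r$ imply (d) and (e) at $r$, as well as (a)–(c) at $r+1$. Note that $K>3r+8$.

By (a) and (b), the largest belief of column $j$ is $\lambda_r+x_j(r)$, and at least $b$ bidders with output $j$ attain it. This gives (d). It also gives

$$B^{2r+1}_{vj}\ge 2+e_v-\lambda_r\quad\text{if $v$ has output $j$.}\tag{2}$$

Hence every left node has belief at least $-\lambda_r-1$ in every column. Deleting one left node leaves at least $b$ keepers, so (c) gives

$$B^{2r+1}_{vh}\le W_{vh}-K+r.\tag{3}$$

For a non-keeper this is at most $4-K+r<-\lambda_r-1$, which proves (e).

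Now consider a bidder $v$. By (d), its largest belief in an input column is

$$1+e_v-\lambda_r-\xi_v(r+1).$$

This value is at least $-\lambda_r$, so no belief of $v$ in a home or a zero-weight column exceeds it. By (2), it lies below the beliefs of $v$ in its $b$ output columns. It is therefore the $b$'th largest once an output column $j$ is deleted. Equation (1) yields $B^{2r+2}_{jv}=\lambda_r+2+\xi_v(r+1)$, which is (a). If $j$ is not an output column of $v$, all $b$ beliefs in (2) remain, and $B^{2r+2}_{jv}\le\lambda_r-1$. This proves (b) for bidders.

There are at least $2b$ columns. Hence, for every left node $v$ and right node $u$,

$$B^{2r+2}_{uv}\le W_{uv}+\lambda_r+1.$$

This proves (b) for readers and keepers, and the second half of (c). Finally, (d) and (3) show that all beliefs of a keeper at time $2r+1$ are at most $r+1$. The first half of (c) follows. □

**Claim 2.** *The unique maximum weight $b$-matching is $M^*$. The run does not halt at any $t\le\tau$, and $A^t=M^*$ for all $t\ge2\tau+10$.*

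*Proof.* At odd $t\le\tau$, Claim 1(c) shows that homes select only keepers. At even $t\le\tau$, Claim 1(e) shows that non-keepers on the left select only columns. In each case the selecting nodes outnumber their targets, so some node is selected more than $b$ times.

Define a potential $\phi$ equal to $0$ on homes, $1$ on columns, $K+1$ on keepers, $2+e_v$ on principal bidders $v$, and $4$ on all other left nodes. From the table, $\rho_{uv}=W_{uv}-\phi_u-\phi_v$ is zero on $M^*$ and at most $-1$ elsewhere. Replacing $W$ by $\rho$ shifts the weight of every perfect $b$-matching equally, so $M^*$ is the unique optimum.

The shifted beliefs $D^t_{uv}=B^t_{uv}-\phi_u$ satisfy

$$D^0_{uv}=\rho_{uv}+\phi_v,\qquad D^t_{uv}=\rho_{uv}-\sigma_b(\{D^{t-1}_{vw}\mid w\neq u\}).$$

Let $\ell_t$ be their minimum on $M^*$ and $h_t$ their maximum off $M^*$. Then $\ell_0\ge0$ and $h_0\le K$. If $uv\in M^*$, only $b-1$ edges of $M^*$ enter the selection, so $\ell_t\ge-h_{t-1}$. Otherwise $b$ of them enter, so $h_t\le-1-\ell_{t-1}$. It follows that $\ell_t-h_t\ge t-K$. Thus $A^t=M^*$ for $t\ge K+2$. □

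## 3 TIME–SPACE BOUNDS

This section proves the two lower bounds and then shows that they are nearly tight. We make no attempt to optimize constants.

### 3.1 Searching Many Cells

Both lower bounds use a standard type of direct product estimate. Consider $m$ *cells* of $g$ positions each. A cell holds $g$ fixed tokens, of which $a$ are *marked*. The tokens are placed in uniformly random order, independently across cells, and a probe reveals the token at one position. Call a mark *exposed* if it has been probed, or if more than $g/4$ positions of its cell have been probed.

**Claim 3.** *A decision tree making at most $\eta mg$ probes exposes $8\eta ma$ or more marks with probability at most $2^{-2\eta ma}$.*

*Proof.* We may assume that no probe is repeated. At most $4\eta m$ cells receive more than $g/4$ probes, and they contain at most $4\eta ma$ marks. Every other exposed mark is hit by one of the first $\lfloor g/4\rfloor$ probes in its cell. Given the past, such a probe hits a mark with probability at most $4a/(3g)$. The number $Y$ of these hits therefore satisfies

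$$\mathbb E\,2^Y\le\Big(1+\frac{4a}{3g}\Big)^{\eta mg}\le e^{4\eta ma/3}\le2^{2\eta ma}.$$

Markov's inequality gives $\Pr[Y\ge4\eta ma]\le2^{-2\eta ma}$. □

### 3.2 Sequential Algorithms

The first instance divides the columns into groups and makes one group at a time attractive to the readers. There are slightly too many groups for the answers to be remembered.

**Theorem 1.** *Let $N$ be even, $bN\le s\le10^{-5}N^2$ and $\tau\ge N$. There is a distribution on $N$-node instances, each with a unique optimum and a run of between $\tau+1$ and $2\tau+10$ iterations, with the following property. Suppose that a sequential $s$-bit algorithm either*

- *reports $A^1,\dots,A^\tau$ correctly with probability at least $1/2$, or*
- *misses, in expectation, at most one percent of their $\tau bN$ selections.*

*Then it makes $\Omega(\tau bN^3/s)$ probes in expectation, with an absolute implied constant. After scaling, the weights are integers of size $O(N\tau)$.*

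*Proof.* Set

$$k=\Big\lceil\frac{224s}{bN}\Big\rceil,\qquad g=b\Big\lfloor\frac N{6kb}\Big\rfloor,\qquad n=kg.$$

Then $224\le k\le225s/(bN)\le N/(384b)$. Consequently $g\ge64b$ and $N/7\le n\le N/6$.

*The instance.* The network consists of $g/b$ disjoint cycles of registers numbered $0,\dots,k-1$. Each register copies its predecessor. Register $0$ of each cycle starts at $0$, and the others start at $1$. Let $C_p$ be the set of $g$ columns whose registers have number $p$. Then $x_j(r)=0$ exactly when $j\in C_{r\bmod k}$.

There are $n$ bidders. Add $n$ readers and $N/2-2n\ge b+1$ keepers. Let the rows of $X$ be independent uniformly random permutations of $0,1/n,\dots,(n-1)/n$. Claim 2 gives the assertions about the optimum and the length of the run.

Let cell $(i,p)$ consist of the weights between reader $i$ and $C_p$, and mark its $b$ largest weights. By Claim 1(d,e), for $2r+2\le\tau$ the set $A_i^{2r+2}$ consists of the marked positions of cell $(i,r\bmod k)$. Conditioned on the set of values in each cell, we are in the setting of Claim 3, with

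$$a=b,\qquad m=nk,\qquad mg=n^2,\qquad mb\ge32s.$$

All weights outside the cells are fixed.

*One epoch.* Divide the iterations into $P=\lfloor\tau/2k\rfloor\ge\tau/4k$ epochs of length $2k$, ignoring any remainder. Each epoch asks once for the marks of every cell. For a given epoch, let $Z$ be the fraction of the $mb$ marks that are reported when asked for, and let $Q$ be the number of probes.

Fix the random string and the sets of values in the cells. For each of the $2^s$ memory contents, form the following decision tree. It runs the epoch from that content and gives up if the algorithm attempts more than $n^2/64$ probes. Otherwise it finishes by probing the positions reported for each cell. This adds at most $mb\le n^2/64$ probes.

By Claim 3 with $\eta=1/32$, the tree probes at least a quarter of the marks with probability at most $2^{-mb/16}\le2^{-2s}$. However the actual memory depends on $W$, the epoch follows one of these trees. A union bound gives

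$$\Pr[Z\ge1/4\text{ and }Q\le n^2/64]\le2^{-s}.$$

Removing the conditioning, we obtain

$$\mathbb EZ\le\tfrac14+2^{-s}+\Pr[Q>n^2/64].\tag{4}$$

*All epochs.* Under either hypothesis, the average of $\mathbb EZ$ over the epochs is at least $1/2$. This is immediate under the first. Under the second, the epochs ask for $Pmb\ge\tau bN/28$ marks, and at most $\tau bN/100$ are missed in expectation. By (4), the average of $\Pr[Q>n^2/64]$ is at least $1/5$. The expected number of probes is thus at least $Pn^2/320=\Omega(\tau bN^3/s)$. □

Taking $\tau=N$ answers the question raised in the introduction.

**Corollary 1.** *For constant $b$, a correct sequential algorithm that retains $O(N)$ words of $O(\log N)$ bits needs $\Omega(N^3/\log N)$ probes on some instance whose run has $\Theta(N)$ iterations. Guaranteeing $O(N^{2.5})$ expected probes on such runs requires $\Omega(N^{1.5})$ bits.*

The adversarial example of Huang and Jebara (2011) relies on negative correlation between weights and messages. The obstacle here is different. In the block of readers and columns, each row of weights is in uniformly random order. By Claim 1(d), that order is independent of the incoming messages at the iterations used in the proof. This is the independence under which they analyze selection, although our instance as a whole is structured.

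Under that independence, a scan with a cache of $c>b$ weights may stop once it has read the cache and met $b+1$ cached indices in message order. In a row of length $n$, this takes at most $c+(b+1)(n+1)/(c+1)$ expected lookups, which is $O(bN/c)$ for $c\le\sqrt{bN}$. With the same memory of $cN$ words, Theorem 1 requires $\Omega(bN/(c\log N))$ probes per node.

### 3.3 Unordered Algorithms

The selections used in Theorem 1 are periodic, so an unordered algorithm could find each one once and print all its repetitions. To prevent this, we make the network compute fresh combinations of the hidden data in every round.

Take $m=Lnk$ cells indexed by $(\ell,i,p)\in[L]\times[n]\times[k]$, where $L\ge2$. Each cell has an even number $g$ of positions and one independent, uniformly placed mark. The *bit* of a cell is the parity of its marked position.

A *schedule* specifies an index $p_{r\ell}\in[k]$ and a permutation $\pi_{r\ell}$ of $[n]$ for every $0\le r<R$ and $\ell\in[L]$. It defines the sets

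$$\Gamma(r,i)=\{(\ell,\pi_{r\ell}(i),p_{r\ell})\mid\ell\in[L]\}.$$

The *target* $y(r,i)$ is the exclusive or of the bits of the cells in $\Gamma(r,i)$.

**Claim 4.** *If $Rn\le2^{L/2}$, there is a schedule for which every set $U$ of at most $m/128$ cells contains $\Gamma(r,i)$ for fewer than $6nk$ pairs $(r,i)$.*

*Proof.* First choose the indices independently and uniformly. For $H\subseteq[L]\times[k]$ with $|H|\le kL/32$, let $Z_r$ count the $\ell$ with $(\ell,p_{r\ell})\in H$. Call round $r$ *bad for $H$* if $Z_r>L/2$. Since

$$\mathbb E\,16^{Z_r}\le e^{15L/32}\le2^L,$$

a round is bad with probability at most $2^{-L}$. The probability that some such $H$ has $3k$ bad rounds is at most $2^{kL}R^{3k}2^{-3kL}<1$. Fix indices for which this does not happen.

Now choose the permutations independently and uniformly. Given $U$, let $H$ consist of the pairs $(\ell,p)$ for which $U$ contains more than $n/4$ of the cells $(\ell,\cdot,p)$. Then $|H|\le kL/32$, so the bad rounds account for fewer than $3nk$ pairs $(r,i)$.

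Fix $3nk$ pairs from the other rounds, and suppose that $d$ of them belong to round $r$. At least $L/2$ values of $\ell$ have $(\ell,p_{r\ell})\notin H$. For each of these, the $d$ corresponding cells all lie in $U$ with probability at most $4^{-d}$. Hence all $3nk$ sets $\Gamma(r,i)$ lie in $U$ with probability at most $2^{-3nkL}$. A union bound over $U$ and the pairs gives

$$2^{nkL}(Rn)^{3nk}2^{-3nkL}<1.$$

Some choice of permutations therefore has the required property. □

**Claim 5.** *Fix such a schedule. Consider a decision tree that makes at most $2^{-11}mg$ probes, each asking whether a position is marked. At each leaf it either gives up or states values for $6nk$ distinct targets. The probability that it states values and all are correct is at most $2^{1-nk/512}$.*

*Proof.* By Claim 3, the tree exposes $m/256$ or more marks with probability at most $2^{-m/1024}\le2^{-nk/512}$.

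Condition on any other leaf that states values, and let $U_0$ be the set of cells with exposed marks. The cells remain independent. Outside $U_0$, a mark is uniform over at least $3g/4$ positions, of which at most $g/2$ have a given parity. Each such bit therefore takes either value with probability at most $2/3$.

For $h=1,\dots,\lceil nk/256\rceil$, choose a stated target whose set $\Gamma$ is not contained in $U_{h-1}$, and put $U_h=U_{h-1}\cup\Gamma$. Claim 4 permits this choice, because

$$|U_{h-1}|\le m/256+(h-1)L\le m/128.$$

The bits in $U_{h-1}$ determine the previously chosen targets, while the new target involves a further independent bit. Given the bits in $U_{h-1}$, its stated value is thus correct with probability at most $2/3$. All chosen values are correct with probability at most $(2/3)^{nk/256}\le2^{-nk/512}$. □

**Theorem 2.** *Fix $b$. Let $N$ be even and sufficiently large, and let $N\le s\le N^2/\log^5N$. There is a distribution on $N$-node instances, each with integer weights of size $O(N)$, a unique optimum and a run of between $N+1$ and $2N+10$ iterations, with the following property. Suppose that an unordered $s$-bit algorithm makes at most $T$ probes and, with probability at least $1/2$, emits all records $(t,u,A^t_u)$ with $t\le N$ and no incorrect record. Then*

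$$T=\Omega\Big(\frac{N^4}{s\log^5N}\Big).$$

*The same holds for the records $(t,u,\alpha_u^t)$.*

*Proof.* Let $\gamma>0$ be a small constant, and choose the parameters as follows.

- $L$ is the power of two in $[4\log N,8\log N)$.
- $n$ is the largest power of two not exceeding $\gamma N/(b\log^2N)$.
- $k$ is the least power of two with $nk\ge1024s$.
- $g=n/k$ and $R=\lfloor\gamma N/b\rfloor$.

Then $k=\Theta(s/n)=O(N/\log^3N)$. For large $N$, the number $g$ is an even integer, $R\ge12k$, and $Rn\le2^{L/2}$. Fix a schedule from Claim 4 and put $d=2\log n+\log L$. We build a network that holds $y(r,i)$ at round $r+d$. Unspecified initial values are $0$.

*Prescribed signals.* Take a cycle of $R'=R+d+1$ copying registers, numbered from $0$. Start register $0$ at $0$ and the rest at $1$, so that register $r$ holds the only zero at round $r$. Any sequence $f(0),\dots,f(R'-1)$ can now be produced by one more register with one term. Its initial value is $f(0)$. Its inputs are cycle register $R'-1$, together with cycle register $r-1$ for each $r\ge1$ with $f(r)=0$. Call such a register *prescribed*.

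*Reading the bits.* For each $\ell\in[L]$ and $\epsilon\in\{0,1\}$, create a bank of $n$ prescribed registers indexed by $(p,z)\in[k]\times[g]$. At round $r<R$, register $(p,z)$ is $0$ exactly when $p=p_{r\ell}$ and $z\not\equiv\epsilon\pmod2$.

For each $(\ell,i,\epsilon)$, create a *lookup* register with one term. Its $k$ inputs are the registers $(p,z)$ of bank $(\ell,\epsilon)$ for which $z$ is the marked position of cell $(\ell,i,p)$. At round $r+1$, it equals $1$ exactly when cell $(\ell,i,p_{r\ell})$ has bit $\epsilon$. Each required bit is thus available together with its complement.

*Combining the bits.* Continue to carry every bit together with its complement. Each output of a two-way switch or an exclusive-or gate then takes one round and two registers of two terms each.

For each $\ell$, pass the $n$ bits through a permutation network of Beneš (1964). It has $2\log n-1$ stages of $n/2$ switches and can realize every permutation. Supply the switch settings and their complements by prescribed registers. Time them so that, for the data of round $r$, output $i$ receives input $\pi_{r\ell}(i)$.

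For each $i$, a binary tree of exclusive-or gates over the $L$ outputs numbered $i$ produces $y(r,i)$ and its complement at round $r+d$. Finally, add for each $i$ a *display* register with two terms, one copying this bit and the other copying its complement.

*The instance.* The network has $O(R+Ln\log n)=O(\gamma N/b)$ terms. Choose $\gamma$ so that there are at most $N/4$ bidders and $2(R+d)+1\le N$. Apply Section 2.2 with $\tau=N$, no readers, and enough keepers to reach $N$ nodes. Claim 2 gives the assertions about the optimum and the run.

Only the weights between lookup bidders and bank columns depend on the marks. Each such weight is the indicator that one particular position is marked. A weight probe is therefore either uninformative or a probe in the sense of Claim 5.

By Claim 1(a,b), a column $j$ of the register holding $y(r,i)$ satisfies

$$\alpha_j^{2(r+d)+1}=-\lambda_{r+d}-y(r,i).$$

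Two iterations later, a column of the display register selects exactly the $b$ bidders of its true term. In either output format, then, each of the $Rn$ targets can be read from its own designated record.

*The bound.* Fix a random string for which the success probability is at least $1/2$. Let $q=2^{-11}mg=2^{-11}Ln^2$, which is an integer for large $N$. Suppose that $T\le q\lfloor R/6k\rfloor$, and cut the computation into blocks of $q$ steps. In a successful run, some block emits correct values for at least $6nk$ distinct targets.

A block number and a starting memory content determine a decision tree. Let it state the first $6nk$ distinct targets emitted in the block, and give up if there are fewer. By Claim 5 and a union bound, the success probability is at most

$$R\cdot2^s\cdot2^{1-nk/512}\le R\,2^{1-s}<\tfrac12,$$

a contradiction. Hence $T>q\lfloor R/6k\rfloor=\Omega(Ln^3R/s)=\Omega(N^4/(s\log^5N))$. □

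### 3.4 Tightness

We now show that the model admits no substantially stronger lower bound. The idea is to cache complete states of belief propagation. A solved selection problem bounds from above every weight that it did not select, and a few well-chosen problems give bounds that suffice for most edges in any other.

We use Theorem 2 of Charikar et al. (2025), with its constant rounded up. *Suppose that finitely many voters each rank a finite set of candidates. For every $k\ge1$ there is a nonempty set of at most $k$ candidates such that no candidate is preferred to all its members by more than a $10/k$ fraction of the voters.*

**Theorem 3.** *Suppose that the weights are integers, and that a word can hold a node index or any belief of the run. For every $k\ge1$ there is a deterministic algorithm that, after free preprocessing, uses $O(kbN)$ words at all times and computes each successive state $(\alpha^t,\beta^t,A^t)$ with at most $5N^2/k$ probes.*

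*Proof.* Number the nodes $1,\dots,N$. Consider the finitely many states $z=(\alpha,\beta,A)$ whose numbers are integers that fit in a word. The initial state has $\alpha=\beta=0$ and arbitrary $A$. Define

$$\mu^z_{uv}=\frac v{N+1}+\begin{cases}\beta_v&\text{if }u\in A_v,\\ \alpha_v&\text{otherwise.}\end{cases}$$

The *scores* $W_{uv}+\mu^z_{uv}$ in row $u$ are distinct, and they order the beliefs according to the tie rule. Let $S^z_u$ be the set of $b+1$ neighbors with the highest scores, and let $\theta_u^z$ be the least of those scores. These neighbors and their scores determine the next state. Put $V^z_{uv}=\theta^z_u-\mu^z_{uv}$. Then

$$W_{uv}<V^z_{uv}\quad\text{for all }v\notin S^z_u.\tag{5}$$

Take the states as candidates and the $N^2/2$ ordered adjacent pairs $(u,v)$ as voters. A voter prefers states with smaller $V^z_{uv}$ and breaks ties in a fixed way. Let $\mathcal C$ be the set given by the cited theorem, and put $\bar V_{uv}=\min_{z\in\mathcal C}V^z_{uv}$. For every state $z$,

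$$|\{(u,v)\mid V^z_{uv}<\bar V_{uv}\}|\le5N^2/k.\tag{6}$$

Store each $z\in\mathcal C$, its sets $S^z_u$, and the weights on those sets. This takes $O(kbN)$ words and determines every $\bar V_{uv}$ without probes.

Given the current state $z$, process row $u$ as follows. First compute the scores of the stored edges, of which there are at least $b+1$. By (5), every other edge has score strictly below its *bound* $\bar V_{uv}+\mu^z_{uv}$. Probe these edges in decreasing order of bound. Stop when none remains, or when the next bound is at most the $(b+1)$'th highest known score. The top $b+1$ scores are then known.

Every unstored member of $S^z_u$ has a bound greater than $\theta^z_u$. The scan therefore stops no later than when all edges with such bounds have been probed. These edges satisfy $V^z_{uv}<\bar V_{uv}$, so (6) bounds the total number of probes. The two states and the current row take a further $O(bN)$ words. □

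Suppose that the weights and the number of iterations are polynomial in $N$, and that $s$ is at least a sufficiently large multiple of $bN\log N$. Theorem 3 then gives $O(bN^3\log N/s)$ probes per iteration. This is within a factor $O(\log N)$ of Theorem 1 and $O(\log^6N)$ of Theorem 2.

## 4 DISCUSSION

With a black-box weight function, the product of memory and worst-case evaluations per iteration of $b$-matching belief propagation is $bN^3$, up to a logarithmic factor. A guarantee of $\sqrt{bN}$ lookups per node thus needs on the order of $\sqrt{bN}$ bits per node, however the cache is organized. For constant $b$, reordering the computation changes the tradeoff by at most a polylogarithmic factor.

The results have three limits. First, they apply to algorithms that produce the iterates. A solver that outputs only the matching is not covered, and with free preprocessing it could simply store the answer. Second, an algorithm that exploits the form of the weight function, such as a $k$d-tree on low-dimensional data, lies outside the model. Third, Theorem 3 counts only weight evaluations. We make no claim that its preprocessing or its remaining arithmetic is efficient.

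We leave open the logarithmic gaps, and whether the factor $b$ in Theorem 1 persists for unordered algorithms.
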